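# Lower Bounds for Randomized Merging in Bayesian Detection of Spatial Disease Clustering

Claude

*Autonomous unpublished manuscript*

SUMMARY. Bayesian models for spatial disease clustering can be fit by a randomized search that starts from single cells and merges adjacent components. In this paper, we ask how far that search can be improved. We consider a square grid of $N$ cells with one large square cluster, sparse Poisson counts, and a prior that scores clusters by a strictly convex, asymptotically linear function of perimeter. The most probable models identify the cluster once the expected number of cases exceeds an explicit multiple of $N^{1/2}$. From just above that level up to $N/(\log N)^{16}$ cases, every search whose selection probabilities are monotone in the posterior ratio needs superpolynomially many restarts to find one of those models. At the lower end of the range, it needs $\exp(N^{1/4-o(1)})$ restarts. If the merger window is narrow or absent, a typical run prefers the null model to every other model it visits, even with $N$ divided by a power of $\log N$ cases.

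KEY WORDS: Agglomerative clustering; Bayesian model averaging; Bootstrap percolation; Disease clustering; Lower bound; Markov connected component field; Poisson.

## 1. Introduction

A study of disease clustering must often locate a region of unusual risk without knowing its boundary. Kulldorff and Nagarwalla (1995) scan a fixed collection of regions. Walther (2010) and Arias-Castro, Candès, and Durand (2011) establish the optimality of scan methods for many such collections. Bayesian partition models allow more flexible shapes, but they produce too many models to enumerate.

Gangnon and Clayton (2000) address this difficulty in two steps. Following Madigan and Raftery (1994), they keep only models whose posterior probability is near the maximum. They then look for those models by merging adjacent components at random, with probabilities governed by posterior ratios. They prove that the posterior is consistent when the cells are fixed and the population grows. Huang and Sang (2025) prove consistency for a more recent spatial partition model. Such theorems concern the posterior and leave open whether a search can find its important models.

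The distinction matters in other problems. Jerrum (1992) shows that the Metropolis process misses large planted cliques. Yang, Wainwright, and Jordan (2016) show that posterior concentration in variable selection does not imply rapid mixing. For hierarchical clustering, Großwendt, Röglin, and Schmidt (2019) and Arutyunova and Röglin (2022) obtain lower bounds from specially constructed point sets. The closest probabilistic model is that of Aldous, Ong, and Zhou (2010), in which planar regions merge at rates that depend on their geometry and involve no data. We know of no earlier lower bound for the search of Gangnon and Clayton.

In this paper, we prove lower bounds that hold for typical data from a simple cluster model. The main bound covers every selection rule that is monotone in the posterior ratio, so it cannot be avoided by retuning the window or tempering the ratios. Its proof connects the search to bootstrap percolation (Aizenman and Lebowitz, 1988).

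In Section 2, we specify the model. In Section 3, we describe the models that the search should find and define monotone searches. We state the lower bounds in Section 4 and discuss their scope in Section 5. Proofs are in the Appendix.

## 2. Statistical Model

The study region is an $L\times L$ grid of unit cells, with $L=3k$ and $N=L^2$. Cells are adjacent if they share an edge. Each cell has population $n$, measured in units that make the disease rates of order one. The counts $O_i\sim\text{Poisson}(nr_i)$ are independent. The rate $r_i$ is $\lambda_1$ on the central $k\times k$ square $Q$ and $\lambda_0$ elsewhere, where $\lambda_0\ne\lambda_1$ are fixed and positive. For a set of cells $A$, write $O(A)$ for its case count and $\mu(A)$ for the expected count.

A cluster model $\mathbf c$ partitions the grid into connected components. One component is the background, and the others are clusters. The null model $\mathbf c_0$ has no clusters. The true model $\mathbf c^*$ has the single cluster $Q$.

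### 2.1 *Prior for Cluster Models*

Cluster rates have independent gamma$(\alpha,\beta)$ priors, and the background rate has a gamma$(\alpha_0,\beta_0)$ prior. These four parameters are fixed. A cluster with $y$ cases and population $z$ contributes

$$f(y,z)=\log\frac{\Gamma(\alpha+y)\,\beta^\alpha}{\Gamma(\alpha)\,(\beta+z)^{\alpha+y}}$$

to the log marginal likelihood. The background contributes the same expression with $(\alpha_0,\beta_0)$.

Let $P(A)$ be the perimeter of $A$, including the boundaries of holes and any edges on the frame of the grid. We use the Markov connected component field prior

$$p(\mathbf c)\propto\exp\Big(-\sum_{\text{clusters }A}\big[a+\sigma\{P(A)\}\big]\Big).$$

Like prior 4 of Gangnon and Clayton, it has a size score and no shape score. We assume that $\log^3N\le a\le N^{1/4}$. The function $\sigma$ is fixed, increasing, and strictly convex, and $\sigma(P)-\gamma P$ is bounded for some $\gamma>0$. An example is

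$$\sigma(P)=\gamma\{(P^2+1)^{1/2}-1\}.\tag{1}$$

### 2.2 *Sparse Counts*

Let $\phi(\lambda)=\lambda\log\lambda$ and $\bar\lambda=(\lambda_1+8\lambda_0)/9$, and define

$$I=\phi(\lambda_1)+8\phi(\lambda_0)-9\phi(\bar\lambda)>0,\qquad n_c=\frac{4\gamma}{Ik}.$$

Throughout, $N$ is large and

$$(1+N^{-1/8})\,n_c\le n\le(\log N)^{-16}.\tag{2}$$

The expected number of cases thus ranges from order $N^{1/2}$ to order $N/(\log N)^{16}$. The letters $\kappa$ and $C$ denote positive constants that depend only on the fixed quantities and may change from line to line.

Call the data *regular* if every rectangle $B$ of cells satisfies

$$|O(B)-\mu(B)|\le C\{(n|B|\log N)^{1/2}+\log N\}.$$

For a suitable $C$, Bernstein's inequality and a union bound show that the data are regular with probability at least $1-1/N$. All results below hold for every regular data set. Their probabilities refer only to the randomization of the search.

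## 3. Posterior Calculation

### 3.1 *The Window of Plausibility*

The $W$ window of plausibility consists of the models whose posterior probability is at least $1/W$ times the maximum. Call $\mathbf c$ *competitive* if

$$p(\mathbf c\mid\mathbf O)\ge \exp\{-(nN)^{1/2}\}\,p(\mathbf c^*\mid\mathbf O).$$

For any $W\le\exp\{(nN)^{1/2}\}$, every model in the window is competitive.

THEOREM 1: *Let $\Delta=Ik^2(n-n_c)$. Under the assumptions of Section 2,*

$$\log\frac{p(\mathbf c^*\mid\mathbf O)}{p(\mathbf c_0\mid\mathbf O)}=\{1+o(1)\}\Delta\ge\kappa N^{3/8}.$$

*In every competitive model, the union of the clusters differs from $Q$ in $o(N)$ cells.*

The window therefore gives the right answer throughout the range (2). A competitive model is also easy to compute, since one can evaluate the posterior at each of the $O(N^{3/2})$ square clusters.

### 3.2 *Monotone Model Searches*

A *run* begins with every cell as a separate component and a uniformly chosen cell as the background. It merges one adjacent pair at a time until it reaches $\mathbf c_0$. Let $\mathcal M_{ij}$ be the factor by which merging $i$ and $j$ multiplies the posterior probability, and let $\mathcal P_{ij}$ be the probability of selecting that merger.

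The rule of Gangnon and Clayton, which we call the $W'$ *rule*, takes $\mathcal P_{ij}\propto\mathcal M_{ij}$ among mergers with $\mathcal M_{ij}\ge\max\mathcal M/W'$ and discards the rest. More generally, call a rule *monotone* if, at every step,

$$\mathcal M_{ij}\ge\mathcal M_{i'j'}\quad\text{implies}\quad\mathcal P_{ij}\ge\mathcal P_{i'j'}.$$

Subject to this condition, the rule may depend arbitrarily on the data and on earlier steps. The class includes every $W'$ rule, adaptive windows, tempered ratios, and greedy merging with ties broken uniformly at random.

## 4. Lower Bounds

### 4.1 *Number of Restarts*

THEOREM 2: *Under the assumptions of Section 2, a run of any monotone rule visits a competitive model with probability at most*

$$\exp\{-\kappa\,n^{-1/2}/\log^5N\}.$$

The bound is at most $\exp(-\kappa\log^3N)$ throughout (2). With order $N^{1/2}$ cases, it is $\exp(-\kappa N^{1/4}/\log^5N)$.

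The obstacle is that most cells are empty. To start building a large cluster, the search must accept many mergers of empty cells along a single edge. A monotone rule cannot accept these without also joining empty cells along every long straight line in the grid. Those mergers are never undone, so all later borders are too rough to be competitive.

A bounded number of base sizes does not remove the obstacle. With $b$ base sizes and at most $T$ restarts at each level, the search follows at most $T^{b+1}$ paths. Each potential path is distributed as a run, so a union bound applies.

### 4.2 *Loss of the Cluster*

Theorem 2 allows the search to return a rough approximation to $Q$. For narrow and very wide windows, even that fails.

THEOREM 3: *Under the assumptions of Section 2, suppose that the $W'$ rule is used and that either*

(i) *$W'$ is fixed and $1\le W'<\exp\{\sigma(6)-\sigma(4)\}$, or*

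(ii) *$N^2\le W'\le\infty$ and $n\le(\log N)^{-C_0}$, where $C_0$ is a sufficiently large constant.*

*Then, with probability tending to one, every nonnull model $\mathbf c$ visited by a run satisfies $p(\mathbf c\mid\mathbf O)\le e^{-a/2}p(\mathbf c_0\mid\mathbf O)$.*

For fixed $W$, the list of plausible models from such a run contains only the null model. Relative to the window it is meant to find, the search loses a factor $N^{1/2-o(1)}$ in the number of cases required. With the score (1) and $\gamma\ge1.2$, part (i) includes $W'=10$, the value Gangnon and Clayton use to build their first base.

Close to the threshold $n_c$, every monotone rule loses the cluster, whatever its window.

THEOREM 4: *Under the assumptions of Section 2, let $n=(1+\eta)n_c$ with $N^{-1/8}\le\eta\le(\log N)^{-4}$. For a run of any monotone rule, the following holds with probability at least $1-\exp\{-\kappa/(\eta\log^2N)\}$. Every visited model $\mathbf c$ whose clusters cover at least $N^{2/3}$ cells satisfies*

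$$p(\mathbf c\mid\mathbf O)\le\exp(-N^{1/4})\,p(\mathbf c_0\mid\mathbf O).$$

For the same data, Theorem 1 gives posterior odds of at least $\exp(\kappa N^{3/8})$ in favor of a cluster of $N/9$ cells.

## 5. Conclusions

In the setting studied here, the most probable models are accurate, yet no monotone merging rule finds one with polynomially many independent runs. An efficient merging rule must sometimes depart from the order of the posterior ratios or break ties by location. For sparse counts, we suggest comparing the output of a merging search with the best model from a simple scan.

Our results are asymptotic and do not evaluate any particular data analysis. We have not treated irregular maps or unbounded shape scores, and we have not shown that the exponent $1/4$ is best possible. For windows between the two ranges of Theorem 3, Theorems 2 and 4 apply, but we do not know whether the cluster is lost entirely when $n$ is well above $n_c$.

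## APPENDIX

### *The Posterior*

We repeatedly use three facts. First, $P(A)\ge4|A|^{1/2}$. Second, $n\ge\kappa/k$ by (2). Third, regularity gives at most $C\log N$ cases in any square of side at most $4n^{-1/2}$. Theorem 1 rests on two lemmas, the first of which is a crude discrepancy bound of the kind studied by Leighton and Shor (1989).

LEMMA 1: *If $A$ is connected and its complement in the infinite grid has $h(A)$ finite components (holes), then*

$$O(A)\le C(1+n^{1/2}|A|)\log N,\tag{A.1}$$

$$|O(A)-\mu(A)|\le Cn^{1/2}P(A)\log^2N+C\{1+h(A)\}\log N.\tag{A.2}$$

*Proof.* Tile the grid by blocks of side $b_0$, a power of two in $[n^{-1/2}/2,n^{-1/2}]$. A walk of length $2|A|$ covers $A$, so $A$ meets at most $C(1+|A|/b_0)$ blocks. This gives (A.1).

For (A.2), write $A$ as its filled version minus its holes. Each of these sets is bounded by one closed curve, and the curve lengths sum to $P(A)$. It therefore suffices to treat a set bounded by one curve of length $P$.

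Consider the maximal dyadic squares of side at least $b_0$ within this set. A square of side $b$ has $b\le P$, and its parent meets the curve. There are thus at most $CP/b$ such squares, and each contributes an error of at most $Cbn^{1/2}\log N$. Sum over the $O(\log N)$ values of $b$. The remaining cells lie in at most $C(1+P/b_0)$ blocks of side $b_0$, each contributing at most $C\log N$. ∎

Let $P(\mathbf c)$ be the total perimeter of the clusters of $\mathbf c$, and define

$$D(\mathbf c)=\sum_{\text{components }A}\min(|A\cap Q|,|A\setminus Q|),\qquad R(\mathbf c)=\frac{D(\mathbf c)}{k}+\{P(\mathbf c)-4k\}_+ .$$

Write $\Lambda(\mathbf c)=\log\{p(\mathbf c\mid\mathbf O)/p(\mathbf c^*\mid\mathbf O)\}$ and $x=P(\mathbf c)/(4k)$. Let $\epsilon=Cn^{1/2}\log^3N$ for a large enough $C$. By (2), $\epsilon\to0$.

LEMMA 2: *We have $|\Lambda(\mathbf c_0)+\Delta|\le\epsilon L$ and, for every model,*

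$$\Lambda(\mathbf c)\le\begin{cases}-\kappa R(\mathbf c)+3\epsilon L,&x\ge1/2,\\ -\Delta(1-x^2)-\gamma P(\mathbf c)/2+2\epsilon L,&x<1/2.\end{cases}$$

*Proof.* Let $\lambda_A$ be the average true rate on $A$, and set

$$G(\mathbf c)=n\sum_{\text{components }A}|A|\phi(\lambda_A)-nN\phi(\bar\lambda).$$

Then $G^*=G(\mathbf c^*)=Ink^2=\Delta+4\gamma k$.

Over the relevant range, $|\partial f/\partial y|\le C\log N$. By Stirling's formula, $f\{\mu(A),n|A|\}$ differs from $n|A|\phi(\lambda_A)-\mu(A)$ by at most $C\log N$.

Suppose that $\mathbf c$ has $K$ components. Their perimeters sum to at most $2P(\mathbf c)+4L$. They have at most $K$ holes in total, because in a spanning tree of their adjacency graph rooted at the exterior, each hole of $A$ contains a child of $A$. Apply (A.2) to every component of $\mathbf c$ and $\mathbf c^*$. Apart from terms proportional to perimeter, the errors total at most $CK\log^2N$. The prior contributes $-a(K-2)$, and

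$$CK\log^2N-a(K-2)\le2a\le\epsilon L/2.$$

Hence

$$\Lambda(\mathbf c)\le-\{G^*-G(\mathbf c)\}-\gamma\{P(\mathbf c)-4k\}+\epsilon\{P(\mathbf c)+L\}.\tag{A.3}$$

For $\mathbf c_0$, the same calculation is two-sided and gives the first assertion.

Strong convexity of $\phi$ between $\lambda_0$ and $\lambda_1$ gives

$$G^*-G(\mathbf c)\ge\kappa nD(\mathbf c)\ge\kappa D(\mathbf c)/k.$$

We also claim that $G(\mathbf c)\le x^2G^*$ when $x\le1$. Splitting all clusters into single cells can only increase $G$. The result is a convex function of the numbers $u_1$ and $u_0$ of cluster cells inside and outside $Q$. It vanishes at the origin and never exceeds $G^*$. It is therefore at most $G^*(u_1+u_0)/k^2$, and $u_1+u_0\le\{P(\mathbf c)/4\}^2=x^2k^2$.

Let $S=G^*-G(\mathbf c)+\gamma\{P(\mathbf c)-4k\}$. There are three cases.

- If $x\ge1$, then $S\ge\kappa R(\mathbf c)$ directly.
- If $1/2\le x<1$, then $G^*-G(\mathbf c)\ge4\gamma k(1-x^2)\ge\tfrac32\gamma\{4k-P(\mathbf c)\}$. Thus $S\ge\{G^*-G(\mathbf c)\}/3\ge\kappa R(\mathbf c)$.
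- If $x<1/2$, then $S\ge\Delta(1-x^2)+4\gamma kx(1-x)\ge\Delta(1-x^2)+\gamma P(\mathbf c)/2$.

Substitute these bounds in (A.3). In the first two cases, use $P(\mathbf c)+L\le R(\mathbf c)+3L$ and $\epsilon\to0$. ∎

*Proof of Theorem 1.* By (2), $\Delta\ge\kappa nN^{7/8}\ge\kappa N^{3/8}$ and $\Delta/(\epsilon L)\to\infty$. Lemma 2 gives the posterior odds. It also shows that a competitive model has $x\ge1/2$ and

$$R(\mathbf c)\le C\epsilon L.\tag{A.4}$$

Consequently, $D(\mathbf c)=o(N)$ and $P(\mathbf c)\le4k+o(k)$. The clusters cover at most $k^2+o(N)$ cells. The background then lies mostly outside $Q$, so it contains at most $D(\mathbf c)$ cells of $Q$. The second assertion follows. ∎

### *Monotone Searches*

Call a single-cell cluster with no cases a *blank*. Call a merger *seeding* if it joins a blank to another cluster with which it shares exactly one edge. A *border* is an edge between cells in different components. Three lemmas lead to Theorem 2.

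LEMMA 3: *Suppose that a cluster $B$ merges with a component $A$. Let $g=\sigma\{P(B)\}$ if $A$ is the background, and let $g=\sigma\{P(A)\}+\sigma\{P(B)\}-\sigma\{P(A\cup B)\}$ otherwise. Then*

$$|\log\mathcal M-a-g|\le C\{n^{1/2}|B|+O(B)\}\log N.\tag{A.5}$$

*All mergers of two blanks have the same ratio $\mathcal M_1$, and no seeding merger has a larger ratio. A merger of a blank with the background has ratio $\mathcal M_1\exp\{\sigma(6)-\sigma(4)+o(1)\}$.*

*Proof.* Adding the population of $B$ changes the contribution of $A$ by at most

$$n|B|\,\frac{\alpha+O(A)}{\beta+n|A|},$$

with $(\alpha_0,\beta_0)$ if $A$ is the background. By (A.1), this is at most $Cn^{1/2}|B|\log N$. Adding the cases of $B$ changes the contribution by at most $CO(B)\log N$. The contribution of $B$ itself is at most $C\{n|B|+O(B)\log N\}$ in absolute value. This proves (A.5). For a blank, its right side is $o(1)$.

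When a blank joins a single-cell cluster with $y$ cases,

$$\log\mathcal M=a+2\sigma(4)-\sigma(6)+\alpha\log\frac{\beta+n}{\beta}-(\alpha+y)\log\frac{\beta+2n}{\beta+n},$$

which is largest at $y=0$. In any other seeding merger, the partner has perimeter $P\ge6$, so

$$g=\sigma(4)-\{\sigma(P+2)-\sigma(P)\}\le\sigma(4)-\{\sigma(8)-\sigma(6)\}.$$

By strict convexity, this is below $2\sigma(4)-\sigma(6)$ by a fixed amount. Finally, $g=\sigma(4)$ when a blank joins the background. ∎

For a set of cells $Z$, let $[Z]$ be the set obtained by repeatedly adding any cell with at least two neighbors in the current set. We use three standard facts about this closure (Aizenman and Lebowitz, 1988; Balogh and Pete, 1998).

(a) The set $[Z]$ is a union of rectangles $B$ at mutual graph distance at least three, each satisfying $B=[Z\cap B]$.

(b) If one of these rectangles has a side of length at least $\ell$, then some rectangle $B'=[Z\cap B']$ has its longer side in $[\ell,2\ell+2]$.

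(c) Adding a cell with two neighbors cannot increase perimeter. Thus $B=[Z\cap B]$ implies $P(B)\le4|Z\cap B|$.

LEMMA 4: (i) *Suppose that $Z$ contains every cell with a case and both cells at the shared edge of every seeding merger made so far. Then every cluster other than a blank lies in $[Z]$.*

(ii) *Suppose that $\ell\ge10$ and every square of side $4\ell$ contains at most $\ell/10$ cells of $Z$. Then the rectangles of $[Z]$ have sides shorter than $\ell$. In any horizontal segment of at least $\ell$ interior grid edges, at least half of the edges have both of their cells outside $[Z]$.*

*Proof.* (i) Use induction on the mergers. A blank that joins a cluster along one edge belongs to $Z$. A blank that joins a cluster along two or more edges has two neighbors in $[Z]$.

(ii) By (c), a rectangle as in (b) would contain at least $\ell/2$ cells of $Z$, which is impossible. The rectangles that border any $\ell$ consecutive edges of the segment therefore lie in one square of side $4\ell$. By (c), their widths sum to at most $\ell/5$. Covering the segment by such stretches shows that they border at most two fifths of its edges. ∎

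We now place the search in continuous time and bound the survival of borders through their merger rates, a viewpoint used by Aldous et al. (2010). We need the following standard fact. If a class of mergers has total rate $h(t)$, then for any stopping time $T$,

$$\Pr\Big\{\text{none occurs by time }T,\ \int_0^Th(t)\,dt\ge v\Big\}\le e^{-v}.\tag{A.6}$$

LEMMA 5: *Let $n^{1/2}\log^5N\le\tau\le(\log N)^{-2}$. For any monotone rule, with probability at least $1-e^{-\kappa/\tau}$, every visited model satisfies $R(\mathbf c)\ge\kappa\tau k/\log N$.*

*Proof.* Let each merger occur at rate $\mathcal P_{ij}$. Let $\pi(t)$ be the largest rate of a seeding merger at time $t$, or zero if there is none. Define $u(t)=\int_0^t\pi(s)\,ds$. Let $T$ be the first time that $u(t)=\tau$, with $T=\infty$ if this never happens.

We construct the seeding mergers by thinning. Give each edge an independent unit-rate Poisson process on the $u$ axis. When $u(t)$ reaches a point belonging to the edge of a seeding merger $(i,j)$, perform that merger with probability $\mathcal P_{ij}/\pi(t)$. Mark an edge if its process has a point in $[0,\tau]$. The marks are independent and have probability at most $\tau$. Every seeding merger up to time $T$ uses a marked edge.

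Let $Z$ consist of the cells with cases and the cells of marked edges, and let $\ell=\lfloor10^{-4}/\tau\rfloor$. A square of side $4\ell$ contains at most $C\log N\le\ell/20$ cases. The expected number of marked edges with a cell in the square is at most $64\tau\ell^2\le0.0064\ell$. By Chernoff's bound, this number is at most $\ell/40$ in every such square, except with probability $Ne^{-\kappa\ell}\le e^{-\kappa/\tau}$. Call this event $E$. On $E$, both parts of Lemma 4 apply up to time $T$.

*Models visited by time $T$.* Each cluster has at most $\ell^2$ cells, so $P(A)\ge4|A|/\ell$. If $D(\mathbf c)\le k^2/2$, the clusters must cover at least $k^2/2$ cells. Since $\ell\le Ck^{1/2}$, this gives $P(\mathbf c)\ge2k^2/\ell\ge5k$. In either case, $R(\mathbf c)\ge k/2$.

*Borders at time $T$.* Let $J=\lfloor\tau k/(128\log N)\rfloor$, which tends to infinity. Fix a family of at most $J$ edge-disjoint horizontal segments with total length at least $k/2$. Those shorter than $\ell$ have total length at most $J\ell\le k/4$. On $E$, at least $k/8$ edges of the family therefore have both cells outside $[Z]$.

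Up to time $T$, such an edge can be a border only between two blanks or between a blank and the background. By Lemma 3 and monotonicity, its merger has rate at least $\pi(t)$. One merger accounts for at most four of these edges. By (A.6), the probability that $E$ holds, $T<\infty$, and the whole family consists of borders at time $T$ is at most $e^{-\tau k/32}$.

There are at most $N^{2J}\le e^{\tau k/64}$ families. Since $\tau^2k\to\infty$, the union bound is at most $e^{-1/\tau}$. Borders are never restored. We may thus assume that no such family consists of borders in any model visited after time $T$.

*Models visited after time $T$.* Suppose that such a model has $R(\mathbf c)\le J/100$, so that $D=D(\mathbf c)\le Jk/100$. Let $U$ be the union of the components with more than half of their cells in $Q$. Then $|U\triangle Q|=D$. Put $H=\lceil J/25\rceil$, and consider the strip of $k$ columns and $2H$ rows centered on the top side of $Q$.

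A column of the strip with no horizontal border in its interior contributes $H$ cells to $U\triangle Q$. There are at most $D/H\le k/4$ such columns. The horizontal borders inside the strip thus have total length at least $3k/4$, so they form more than $J$ maximal segments.

At most $2H$ of these segments reach the right side of the strip. The right endpoint of each other segment is also an endpoint of a vertical border in the strip. The strip therefore contains at least $(J-2H)/2$ vertical borders.

Next consider a full row or column of the grid that passes through $Q$. If it contains fewer than $k$ cells of $U\triangle Q$, then its middle third meets $U$ and each outer third meets the complement of $U$. It must then cross two borders. Apply this to the $k$ columns of $Q$ and to the $k-H$ rows of $Q$ below the strip. Every border lies on the perimeter of a cluster, so

$$P(\mathbf c)\ge2\Big(k-\frac Dk\Big)+2\Big(k-H-\frac Dk\Big)+\frac{J-2H}{2}\ge4k+0.34J-3.$$

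This contradicts $R(\mathbf c)\le J/100$. ∎

*Proof of Theorem 2.* Take $\tau=n^{1/2}\log^5N$ in Lemma 5. Except with the stated probability, every visited model has $R(\mathbf c)\ge\kappa n^{1/2}L\log^4N$. This exceeds the bound (A.4) for competitive models. ∎

### *Loss of the Cluster*

Call a cluster $A$ *thin* if $|A|\le n^{-1/2}P(A)/\log^3N$.

LEMMA 6: *Merging a thin cluster $A$ with the background has*

$$\log\mathcal M\ge a+\gamma P(A)/2-C\log^2N.$$

*If every cluster of a nonnull model $\mathbf c$ is thin, then $p(\mathbf c\mid\mathbf O)\le e^{-a/2}p(\mathbf c_0\mid\mathbf O)$.*

*Proof.* By (A.1), the error in (A.5) is at most $C(n^{1/2}|A|+1)\log^2N$. For a thin cluster, this is at most $CP(A)/\log N+C\log^2N$, which proves the first assertion. For the second, merge the clusters into the background one at a time. Each step has $\log\mathcal M\ge a/2$. ∎

*Proof of Theorem 3.* By Lemma 6, it suffices to show that every cluster formed in the run is thin.

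(i) Let $Z$ be the set of cells with cases, and let $\ell=\lceil\log^2N\rceil$. Lemma 4(ii) applies. By (c), $|[Z]|\le\ell|Z|\le C\ell nN=o(N)$. With probability tending to one, the initial background cell therefore lies outside $[Z]$. By (a), a path can be routed around each rectangle, so the complement of $[Z]$ in the grid is connected.

Suppose that no seeding merger has occurred and that some cell outside $[Z]$ is not yet in the background. By Lemma 4(i) and connectedness, the background is adjacent to a blank. By Lemma 3, the ratio of that merger exceeds $W'\mathcal M_1$, so the window excludes every seeding merger.

By induction, there is no seeding merger until the background contains all cells outside $[Z]$. Every cluster in the run is therefore a blank or a subset of one rectangle of $[Z]$. Such a cluster has $|A|\le\ell P(A)$ and is thin.

(ii) Let each merger admitted by the window occur at rate $e^{-a}\mathcal M_{ij}$. The sequence of models has the same distribution as a run. Let $r=\lceil\log^3N\rceil$, and call a cluster *small* if it fits in a square of side $r$. Distances in this part are in the maximum norm.

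For two clusters sharing $s$ edges, $g-2\gamma s$ is bounded. By (A.5), there are constants $\kappa_1\le1$ and $C_1$ with the following properties.

- Every merger involving a small cluster with no cases has $e^{-a}\mathcal M\ge\kappa_1$.
- The mergers involving a given blank have total rate at most $C_1$.

Define $T$ by $e^{-\kappa_1(T-1)}=(\log N)^{-20}$, and let $m=\lceil e^{C_1(T+1)}\log N\rceil$. Let $q=\lceil\log^2N\rceil$ and $r'=qr$. Choose $C_0$ so that $4m^2$ and $r'$ are both at most $n^{-1/2}/\log^3N$.

Call a state *fast* if its largest rate is at least $\kappa_1N^2$. There are fewer than $N$ mergers, so the expected total time in fast states is at most $1/(\kappa_1N)$. We may restrict attention to the event that this time is less than one. In all other states, the window admits every merger with $e^{-a}\mathcal M\ge\kappa_1$.

*Clusters are thin until time $T+1$.* Partition the grid into rectangular tiles with sides between $m$ and $2m$. Each tile initially contains at least $m^2/3$ mutually nonadjacent blanks. These are lost one at a time, each at rate at most $C_1$. Comparison with a pure death process shows that all are lost by time $T+1$ with probability at most

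$$\exp\{-m^2e^{-C_1(T+1)}/3\}\le\exp(-\log^2N/3).$$

We may thus assume that every tile retains a blank. Each tile meeting a cluster $A$ then has an edge of the boundary of $A$ in its interior. Hence $|A|\le4m^2P(A)$, and $A$ is thin.

By Lemma 6, a state up to time $T+1$ is fast whenever the background is adjacent to a cluster that is not small. There is therefore a time $t^*\in[T,T+1]$ at which all neighbors of the background are small.

*Small clusters form no long barriers.* Call a cell *exposed* if it belongs to a small cluster at time $T$. Tile the grid by blocks of side $r$, and call a block *bad* if it contains an exposed cell.

Suppose that a bad block has no case within distance $r$. Then one of at most $Cr^2$ nearby edges has bordered a small cluster with no cases throughout $[0,T]$. For blocks more than $10r$ apart, the mergers that would remove these edges are distinct. By (A.6), any $j$ specified blocks that are this far apart and have no nearby cases are all bad with probability at most

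$$\{Cr^2e^{-\kappa_1(T-1)}\}^j\le(\log N)^{-j}.$$

Consider a chain of $q$ distinct blocks in which successive blocks touch at a side or corner. By regularity, all but $C\log N$ of them have no nearby cases. Among these, we can select $\kappa q$ that are mutually more than $10r$ apart. The probability that some chain is entirely bad is thus at most $N8^q(\log N)^{-\kappa q}$, which tends to zero. We may assume that every set of exposed cells connected through sides or corners fits in a square of side $r'$.

The initial background cell has a case within distance $2r'$ with probability at most $Cnr'^2=o(1)$. If it has none, the same edge argument gives probability at most $Cr'^2(\log N)^{-20}=o(1)$ that an exposed cell lies within distance $r'$. We exclude both events.

*The background confines all later clusters.* At time $t^*$, let $V$ be a connected component of the set of nonbackground cells. Both $V$ and its complement in the grid are connected, so the edges between them form one connected curve. The cells of $V$ along this curve belong to small clusters and hence are exposed. They fit in a square of side $r'$.

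The cells outside this square form a connected set that the curve does not divide. Either $V$ or its complement therefore lies in the square. The complement contains the initial background cell, which is too far from every exposed cell to lie there. Thus $V$ lies in the square. Every later cluster is a subset of some such $V$, so it has $|A|\le r'P(A)$ and is thin. ∎

*Proof of Theorem 4.* Here $\Delta=4\gamma\eta k$, $\eta k\ge\kappa N^{3/8}$, and $\epsilon L\le CN^{1/4}\log^3N$. Apply Lemma 5 with $\tau=\eta\log^2N$. With the stated probability, every visited model has $R(\mathbf c)\ge\kappa\eta k\log N$.

If $x\ge1/2$, Lemma 2 gives

$$\Lambda(\mathbf c)-\Lambda(\mathbf c_0)\le-\kappa\eta k\log N+4\gamma\eta k+4\epsilon L\le-N^{1/4}.$$

If $x<1/2$, then $\Delta x^2\le\gamma\eta P(\mathbf c)$, and Lemma 2 gives

$$\Lambda(\mathbf c)-\Lambda(\mathbf c_0)\le-\gamma P(\mathbf c)/3+3\epsilon L.$$

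Clusters covering at least $N^{2/3}$ cells have $P(\mathbf c)\ge4N^{1/3}$, so this bound is also at most $-N^{1/4}$. ∎
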